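\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Dimension of Almost Isometric Embeddings into $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $r_p(n,\eps)$ be the least $r$ such that every $n$-point subset of $L_p$ embeds into $\ell_p^r$ with distortion at most $1+\eps$. Jain recently completed the determination of its order for $p=2$. For every other fixed $p\in(1,\infty)$ and all $\eps\le c_p/\log^2 n$, we prove that
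\[
r_p(n,\eps)=n^{o(1)}\min\{n^2,\ n\,\eps^{-\alpha_p}\},\qquad \alpha_p=\max\Big\{1,\frac{2p}{p+4}\Big\}.
\]
Thus the problem has a transition at $p=4$. The estimate is sharp up to a constant factor for $1<p<2$, and up to a power of $\log n$ for $2<p\le4$. The upper bounds are given by linear maps, and the lower bounds apply to arbitrary embeddings.
\end{abstract}

\maketitle

\section{Introduction}

For $n\ge2$ and $0<\eps<1/2$, let $r_p(n,\eps)$ be the least $r$ with the following property: for every $n$-point set $X\subseteq L_p$ there is $f:X\to\ell_p^r$ such that
\[
\|x-y\|_p\le\|f(x)-f(y)\|_p\le(1+\eps)\|x-y\|_p\qquad(x,y\in X).
\]
Johnson and Lindenstrauss \cite{JL} proved that $r_2(n,\eps)=O(\eps^{-2}\log n)$ and asked what happens in other spaces. The Euclidean case is now settled. The lower bounds of Larsen--Nelson \cite{LN} and Alon--Klartag \cite{AK} and the upper bound of Jain \cite{Jain} give
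\[
r_2(n,\eps)\asymp\min\{n,\ \eps^{-2}\log(2+\eps^2n)\}.
\]
The last of these steps concerns polynomially small $\eps$. We study small $\eps$ for $p\ne2$.

Previous work addresses the two ends of the range. Ball \cite{Ball} showed that $\binom n2$ dimensions suffice for an isometric embedding, and that order $n^2$ is necessary when $1\le p<2$. At fixed distortion, a recent preprint \cite{OAI} shows that $n^{o(1)}$ dimensions suffice for $1<p<\infty$, while Naor and Ren \cite{NR} show that $O(\log n)$ do not suffice for $p>2$. For $p=1$, polynomially many dimensions are necessary \cite{BC,ACNN}.

Between these ends, the known upper bounds come from selecting coordinates. Schechtman \cite{Sch} obtained $O_\eps(n\log n)$ for $1\le p<2$, and Newman and Rabinovich \cite{NewRab} obtained $O(n/\eps^2)$ for $p=1$. The subspace theorem of Dai and Kosov \cite{DK} gives $O_p(n/\eps^2)$ for $1<p<2$. For $p>2$, embedding the whole span of $X$ can require order $n^{p/2}$ dimensions (see \cite{BLM}). To our knowledge, the order of $r_p(n,n^{-a})$ was not known even up to polynomial factors for small $a>0$.

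Put
\[
\alpha=\alpha_p=\max\Big\{1,\frac{2p}{p+4}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $p\in(1,\infty)\setminus\{2\}$. There is $c_p>0$ such that, as $n\to\infty$,
\[
r_p(n,\eps)=n^{o(1)}\min\{n^2,\ n\,\eps^{-\alpha}\}
\]
uniformly for $0<\eps\le c_p/\log^2n$. If $1<p<2$, then $r_p(n,\eps)\asymp_p\min\{n^2,n/\eps\}$ in this range.
\end{theorem}

By Ball's upper bound, it is enough to consider subsets of $\ell_p^d$. Theorem~\ref{thm:main} therefore follows from the next two results.

\begin{theorem}\label{thm:upper}
Let $p\in(1,\infty)\setminus\{2\}$ and $0<\eps<1/2$. For every $n$-point set $X\subseteq\ell_p^d$ there is a linear map $L:\ell_p^d\to\ell_p^r$ with distortion at most $1+\eps$ on $X$, where $r\le\binom n2$ and
\[
r\lesssim_p
\begin{cases}
n/\eps,&1<p<2,\\
n\,\eps^{-\alpha}(\log n)^{2p+3},&p>2.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p\in(1,\infty)\setminus\{2\}$ and $0<\eps\le c_p/\log^2n$.
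\begin{enumerate}
\item[(a)] If $p\le4$, then $r_p(n,\eps)\gtrsim_p\min\{n^2,n/\eps\}$.
\item[(b)] If $p>4$, then for every $0<\gamma<1$,
\[
r_p(n,\eps)\gtrsim_{p,\gamma}n\cdot\min\{n,(\eps\log^2n)^{-\alpha}\}^{1-\gamma}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.}
(i) For fixed $a>0$ and $p\ne2$, we get $r_p(n,n^{-a})=n^{\min\{2,\,1+a\alpha\}+o(1)}$. The Euclidean exponent is $\min\{1,2a\}$. Since $\alpha<2$, the quadratic dependence on $1/\eps$ that comes from sampling is never optimal, although $\alpha\to2$ as $p\to\infty$.

(ii) Some restriction on $\eps$ in Theorem~\ref{thm:lower} is necessary, by \cite{OAI}. We do not determine where, between constant $\eps$ and $\eps\asymp1/\log^2n$, the dimension becomes linear in $n$.

\subsection{Removing a fixed fraction of the coordinates}
As in \cite{Jain} and the sparsification scheme of Reis and Rothvoss \cite{RR}, the upper bound comes from iterating one step of partial coloring.

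\begin{theorem}\label{thm:step}
Let $p\in(1,\infty)\setminus\{2\}$ and let $X\subseteq\ell_p^m$ have $n$ points. If $p>2$, assume that $C_pn\log^2n\le m\le n^2$. There are $m'\le31m/32$ and a linear map $L:\ell_p^m\to\ell_p^{m'}$ such that
\[
\big|\|Lv\|_p^p-\|v\|_p^p\big|\le\delta_m\|v\|_p^p\qquad(v\in X-X),
\]
where $\delta_m=Cn/m$ for $p<2$, and $\delta_m=C_p(\log n)^{p+1}(n\log n/m)^{1/\alpha}$ for $p>2$.
\end{theorem}

Discrepancy methods also give a $1/\eps$ dependence for resistance sparsifiers of graphs \cite{LWZ}, a problem first solved by other means in \cite{CGP}. For $p>2$ our map does more than reweight coordinates: it also moves some of those that it keeps.

\subsection{Proof overview}
Suppose that there are $K$ coordinates per point. Partial coloring lets us impose about $K$ exact linear constraints per point, much as the matrix walk of \cite{Jain} freezes a limited number of quadratic forms. This controls the pairs of vectors that overlap heavily.

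To see where the exponent comes from, let $p>2$. Let $x$ have $K$ entries of size $1$, and let $y$ have $K^2$ entries of size $\eta=K^{-1/p}$, including on the support of $x$. A unit of $\|x+y\|_p^p$ is then $K$. In the expansion of $|x+y|^p$, the term of order $i$ in $y$ has relative discrepancy $\eta^iK^{-1/2}$. We cancel the term $i=1$ by a small linear perturbation, whose second-order cost is $1/K$. The term $i=2$ leaves $K^{-1/2-2/p}$. The larger of these two errors is $K^{-1/\alpha}$.

For the lower bounds, we first force a linear number of disjointly supported vectors to have almost disjointly supported images. We use a binary tree of rectangles, in the spirit of the diamond graph \cite{BC,ACNN}. For $p\le4$ we add the rows and columns of $k\times k$ arrays, with $k\approx1/\eps$, and show that a typical intersection needs its own coordinate. This is a robust form of the mechanism behind \cite{Ball} and the completely positive rank bound of \cite{DJL}.

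For $p>4$ we show that the term $i=2$ cannot be cancelled. We build a linear combination of $p$th powers of distances that is stationary in the small vector and whose value records one entry of a sign tensor. Extracting moments from $L_p$ distances is an idea from the theory of equimeasurability \cite{Rudin}. A counting argument, as in \cite{AFR,LN}, finishes the proof.

\subsection{Notation}
Implicit constants depend on $p$ and on parameters declared fixed. The Euclidean norm of an auxiliary vector is written $|\cdot|$. Products and powers of vectors in $\ell_p^m$, including $|v|^p$, are taken coordinatewise. We write
\[
J(a)=|a|^{p-2}a,\qquad \Gamma(a,b)=|a-b|^p-|a|^p-|b|^p .
\]

\section{Dimension reduction by iteration}

\begin{proof}[Proof of Theorem~\ref{thm:upper} given Theorem~\ref{thm:step}]
The list of the $p$th powers of the distances in $X$ is a sum of $d$ vectors in $\R^{\binom n2}$, one for each coordinate. By Carath\'eodory's theorem for cones, we can rescale at most $\binom n2$ coordinates and discard the others without changing any distance.

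Let $m_0$ be the asserted bound on $r$, with a large constant. Apply Theorem~\ref{thm:step} as long as the dimension exceeds $m_0$. The dimensions decrease geometrically, so the errors sum to $O(\delta_{m_0})$. Since $\alpha\le2$, this sum is at most $\eps/10$ when the constant is large enough. The composition of the maps has distortion at most $1+\eps$ on $X$.
\end{proof}

\section{Proof of the reduction step}

We use the partial coloring theorem of Lovett and Meka \cite{LM}. The form below follows from theirs by compactness and, if necessary, replacing $s$ by $-s$.

\begin{lemma}\label{lem:LM}
Let $\zeta_j\in\R^k$ and $\lambda_j\ge0$ be finite families with $\sum_je^{-\lambda_j^2/16}\le k/16$. There is $s\in[-1,1]^k$, with at least $k/4$ entries equal to $-1$, such that $|\ip s{\zeta_j}|\le\lambda_j\|\zeta_j\|_2$ for all $j$.
\end{lemma}

\subsection{The case $1<p<2$}
The next lemma uses a hierarchy of landmarks like that of Thorup and Zwick \cite{TZ}.

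\begin{lemma}\label{lem:hull}
For any $n$ points in a Hilbert space there are finitely many vectors $y_e$, with $\sum_e\|y_e\|^2\le Cn$, whose absolutely convex hull contains all normalized differences of the points.
\end{lemma}

\begin{proof}
Let $k=1000$ and let $A_0$ be the given set. For $x\in A_j$, let $B(x)$ consist of the $\min\{k,|A_j|\}$ points of $A_j$ nearest to $x$, including $x$. Let $\rho(x)$ be the largest distance from $x$ to these points.

If $|A_j|\le k$, let $E_j$ consist of all pairs in $A_j$ and stop. Otherwise, scan $A_j$ in increasing order of $\rho$, and put $x$ in $A_{j+1}$ if $B(x)$ misses the sets of the points already chosen. Then $|A_{j+1}|\le|A_j|/k$, and each $x$ has a point $c(x)\in A_{j+1}$ within distance $2\rho(x)$. Let $E_j$ join $x$ to the other points of $B(x)\cup\{c(x)\}$. In both cases $|E_j|\le(k+1)nk^{-j}$.

If distinct $x,y\in A_j$ are not joined in $E_j$, then $\rho(x),\rho(y)\le\|x-y\|$, so $\|c(x)-c(y)\|\le5\|x-y\|$. By induction, any two points at distance $d$ are joined by a path with at most two edges from each $E_j$, each of length at most $2\cdot5^jd$. For $e\in E_j$, let $y_e$ be parallel to $e$ and have length $8\cdot10^j$. The hull property holds because $\sum_j4\cdot5^j/(8\cdot10^j)=1$. Finally, $\sum_e\|y_e\|^2\le64(k+1)n\sum_j10^{-j}$.
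\end{proof}

By Schoenberg's theorem, there is a map $\phi$ from $\R$ to a Hilbert space with $\|\phi(a)-\phi(b)\|^2=|a-b|^p$. Apply Lemma~\ref{lem:hull} to the points $(\phi(x_t))_{t\le m}$, $x\in X$, and write $y_e=(y_e^t)_{t\le m}$. On a set $\cB$ of at least $m/2$ coordinates, we have $\sum_e\|y_e^t\|^2\le\sigma:=2Cn/m$. The vectors $\zeta_{ee'}=(\ip{y_e^t}{y_{e'}^t})_{t\in\cB}$ therefore satisfy $\sum_{e,e'}\|\zeta_{ee'}\|_2^2\le\sigma^2|\cB|$.

For the nonzero ones, take $\lambda_{ee'}=16\sigma/\|\zeta_{ee'}\|_2$. Since $e^{-\lambda^2/16}\le16/\lambda^2$, Lemma~\ref{lem:LM} gives $s\in[-1,1]^{\cB}$ with $|\ip s{\zeta_{ee'}}|\le16\sigma$ for all $e,e'$. By the hull property and bilinearity,
\[
\Big|\sum_{t\in\cB}s_t|v_t|^p\Big|\le16\sigma\|v\|_p^p\qquad(v\in X-X).
\]
Multiplying coordinate $t\in\cB$ by $(1+s_t)^{1/p}$ removes at least $m/8$ coordinates and proves Theorem~\ref{thm:step} in this case.

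\subsection{The case $p>2$}
We need two more known results.

\begin{lemma}[{\cite{TZ}}]\label{lem:TZ}
In every $n$-point metric space there is a set $E$ of $O(n\log n)$ pairs such that any two points $x,y$ are joined by a path of at most two edges of $E$, of total length $O(\log n)\,d(x,y)$.
\end{lemma}

\begin{lemma}[{\cite[Lemma~1]{CLM}}]\label{lem:lev}
Let $W$ be a matrix with at most $N$ columns, and let $\beta>0$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $N/\beta$ of them different from $1$, such that the orthogonal projection onto the column space of $DW$ has all diagonal entries at most $\beta$.
\end{lemma}

Apply Lemma~\ref{lem:TZ} to $X$. Fix $N\asymp n\log n$ with $N\ge|E|$, and put $K=m/N$ and $\theta=1-1/\alpha$. Our hypothesis makes $K$ at least a large multiple of $\log n$. For $e\in E$, let $b_e$ be the difference of the endpoints, scaled so that $\|b_e\|_p^p=K$. After rescaling, the difference of any two points of $X$ has the form
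\begin{equation}\label{eq:twohop}
v=x+y,\quad x=cb_e,\quad y=c'b_{e'},\quad |c|,|c'|\le1,\quad\|v\|_p\gtrsim K^{1/p}/\log n .
\end{equation}
Fix one such representation for each pair. It suffices to achieve
\begin{equation}\label{eq:goal}
\big|\|Lv\|_p^p-\|v\|_p^p\big|\lesssim K^\theta\log n .
\end{equation}

\smallskip\noindent\textbf{Construction of the map.}
Let $\cG=\{t:\sum_e|b_e(t)|^p\le4\}$, so $|\cG|\ge3m/4$. Apply Lemma~\ref{lem:lev}, with $\beta=4/K$, to the columns $J(b_e)$ restricted to $\cG$. At least $m/2$ diagonal entries of $D$ equal $1$. Let the columns of $U$ be an orthonormal basis of the span of the vectors $DJ(b_e)$. The rows of $U$ satisfy $|u_t|^2\le4/K$.

Put each $t\in\cG$ in a set $\cA$ independently with probability $1/2$, and let $\cB=\{t\in\cG\setminus\cA:D_{tt}=1\}$. By the matrix Chernoff inequality \cite{Tropp}, $U_\cA^{\mathsf T}U_\cA\succeq I/4$ except with probability $Ne^{-K/64}$. Fix an outcome for which this holds and $|\cB|\ge m/8$. Define
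\[
Q=U_\cA(U_\cA^{\mathsf T}U_\cA)^{-1}U_\cB^{\mathsf T}:\R^\cB\to\R^\cA .
\]
We extend vectors by zero and restrict them as needed. Every row and column of $Q$ has norm at most $8/\sqrt K$, and
\begin{equation}\label{eq:repro}
\ip{DJ(b_e)}{Q\zeta}=\ip{J(b_e)}\zeta\qquad(\zeta\in\R^\cB).
\end{equation}
For $s\in[-1,1]^\cB$, set
\[
Lv=(1+s)^{1/p}v-DQ(sv).
\]
Thus the coordinates in $\cB$ are reweighted, and those in $\cA$ are moved. Taylor's theorem and H\"older's inequality give
\begin{equation}\label{eq:taylor}
\|Lv\|_p^p-\|v\|_p^p=\Lambda_v(s)+O\big(\|v\|_p^{p-2}\|Q(sv)\|_p^2+\|Q(sv)\|_p^p\big),
\end{equation}
where $\Lambda_v(s)=\ip s{|v|^p}-p\ip{DJ(v)}{Q(sv)}$ is linear in $s$.

\smallskip\noindent\textbf{The linear term.}
With $v$ as in \eqref{eq:twohop}, put
\[
R_1=J(v)-J(x)-J(y),\qquad R_2=|v|^p-|x|^p-|y|^p-pyJ(x)-pxJ(y).
\]
By \eqref{eq:repro},
\begin{equation}\label{eq:lin}
\Lambda_v(s)=(1-p)\ip s{|x|^p+|y|^p}+\ip s{R_2}-p\ip{DR_1}{Q(sv)}.
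\end{equation}
Call $v$ \emph{exceptional} if its path is a single edge, or if $\sum_{t\in\cG}|b_e(t)b_{e'}(t)|^p>16000$. These sums add up to at most $16m$ over all $(e,e')$, and a two-edge path determines its endpoints. Hence at most $N+m/1000$ pairs are exceptional.

Suppose that $v$ is not exceptional, and put $\mu=\max\{|x|,|y|\}$ and $\nu=\min\{|x|,|y|\}$. On $\cG$ we have $\mu\lesssim1$, $\sum\mu^p\le2K$ and $\sum(\mu\nu)^p\lesssim1$. Also,
\[
|R_1|\lesssim\mu^{p-2}\nu,\qquad|R_2|\lesssim\mu^{p-2}\nu^2+\mu\nu^{p-1}.
\]
For $p\le4$ this gives $R_1^2\lesssim(\mu\nu)^{p-2}\mu^2$ and $R_2^2\lesssim(\mu\nu)^p$. For $p\ge4$ it gives $R_1^2\lesssim(\mu\nu)^2\mu^{p-2}$ and $R_2^2\lesssim(\mu\nu)^4\mu^{p-4}$ on $\cG$. In either case, H\"older's inequality yields
\begin{equation}\label{eq:R}
\|R_1\|_{\ell_2(\cG)}\lesssim K^{\theta+1/p},\qquad\|R_2\|_{\ell_2(\cG)}\lesssim K^\theta .
\end{equation}

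Next, apply Jensen's inequality to each vector of an eigenbasis of $\sum_{t\in\cB}b_e(t)^2u_tu_t^{\mathsf T}$. This shows that the $p$th powers of the singular values of $U_\cB^{\mathsf T}\diag(b_e)$ sum to at most $\sum_t|b_e(t)|^p|u_t|^2\le4$. So the $j$th singular value of $Q\diag(b_e)$ is $O(j^{-1/p})$. Impose the following constraints on $s$.
\begin{enumerate}
\item[(A)] For each $e$, the vector $s$ is orthogonal to $|b_e|^p$ and to the top $\lfloor K/1000\rfloor$ right singular vectors of $Q\diag(b_e)$.
\item[(B)] $\Lambda_v(s)=0$ for each exceptional $v$.
\end{enumerate}
Off those singular vectors, $Q\diag(b_e)$ has norm $O(K^{-1/p})$. By \eqref{eq:lin} and \eqref{eq:R}, for each nonexceptional $v$ there is therefore a vector $\zeta_v$, with $\|\zeta_v\|_2\lesssim K^\theta$, such that $\Lambda_v(s)=\ip s{\zeta_v}$ whenever (A) holds.

\smallskip\noindent\textbf{Choice of the coloring.}
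There are at most $m/250$ equations in (A) and (B), and we give them the threshold $0$. We give the threshold $\lambda=C\sqrt{\log n}$ to each $\zeta_v$ and to each row of each matrix $Q\diag(b_e)$. There are $n^{O(1)}$ of these vectors, so for large $C$ they contribute at most $1$ to the sum in Lemma~\ref{lem:LM}. The lemma therefore applies. The resulting $L$ has at least $m/32$ zero coordinates, and $|\Lambda_v(s)|\lesssim\lambda K^\theta$ for every $v$.

By Jensen's inequality and the bounds on the rows and columns of $Q$,
\[
\|Q(sb_e)\|_p^p\le\lambda^p\sum_{a\in\cA}\Big(\sum_tQ_{at}^2b_e(t)^2\Big)^{p/2}\le\lambda^p(64/K)^{p/2}K .
\]
The error term in \eqref{eq:taylor} is thus $O(\lambda^2+\lambda^pK^{1-p/2})=O(\log n)$. This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:step}. \qed

\section{Rigidity of almost isometric embeddings}\label{sec:rigid}

From now on, $0\in X\subseteq L_p(\Omega)$, where $\Omega$ is a finite set with a measure, and $f:X\to\ell_p^m$ has distortion at most $1+\eps$. We normalize so that $f(0)=0$ and $\|f(x)-f(y)\|_p^p=(1+O(\eps))\|x-y\|_p^p$. We use two observations repeatedly.
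\begin{enumerate}
\item[(D)] Take a bounded linear combination of $p$th powers of distances among $O(1)$ points of norm $O(\rho)$. Applying $f$ changes it by $O(\eps\rho^p)$.
\item[(H)] Let $Z,Z'\ge0$ be positively homogeneous of degree $p$ on a fixed finite-dimensional space, with $Z$ continuous and $Z'$ bounded on the unit sphere. If $Z'\lesssim Z$ near every unit vector at which $Z$ vanishes, then $Z'\lesssim Z$ everywhere. This follows from compactness.
\end{enumerate}

The \emph{midpoint defect} is
\[
\Delta(a,b)=|a|^p+|b|^p-2^{1-p}|a-b|^p\asymp(|a|+|b|)^{p-2}(a+b)^2 .
\]
If $x$ is the midpoint of $x',x''$, and all three are points of $X$ of norm $O(\rho)$, then (D) gives
\begin{equation}\label{eq:mid}
\sum_t\Delta\big(f(x')_t-f(x)_t,\ f(x'')_t-f(x)_t\big)\lesssim\eps\rho^p .
\end{equation}

\subsection{Overlaps}
For $a,b\ge0$, define
\[
\psi(a,b)=\begin{cases}\min\{a,b\}^p,&p<2,\\ \max\{a,b\}^{p-2}\min\{a,b\}^2,&p>2.\end{cases}
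\]
This function is nondecreasing in each variable and is at least $\min\{a,b\}^p$. When $\pm x\in X$, write $x^*_t=\max\{|f(x)_t|,|f(-x)_t|\}$.

\begin{lemma}\label{lem:overlap}
Let $\pm x,\pm y\in X$ have norm $O(\rho)$, and put
\[
V=\big|\,\|x+y\|_p^p+\|x-y\|_p^p-2\|x\|_p^p-2\|y\|_p^p\,\big|.
\]
Then $cV-C\eps\rho^p\le\sum_t\psi(x_t^*,y_t^*)\le CV+C\eps\rho^p$. In particular, the sum is $O(\eps\rho^p)$ if $x$ and $y$ have disjoint supports.
\end{lemma}

\begin{proof}
For real $a^\pm,b^\pm$, let $a=\max|a^\pm|$ and $b=\max|b^\pm|$. Let $\Psi$ be the sum of the four numbers $\Gamma(a^\pm,b^\pm)$, and let $\Delta=\Delta(a^+,a^-)+\Delta(b^+,b^-)$. By (D) and \eqref{eq:mid}, it suffices to show that
\begin{equation}\label{eq:point}
c\psi(a,b)-C\Delta\le\operatorname{sgn}(p-2)\Psi\le C\psi(a,b)+C\Delta .
\end{equation}
Assume that $b\le a=1$. If $|a^++a^-|\ge1/2$, then $\Delta\gtrsim1$ and \eqref{eq:point} is immediate. Otherwise $|a^\pm|\ge1/2$. For $b$ below a small constant $b_0$, Taylor's theorem gives
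\[
\Psi=-p\big(J(a^+)+J(a^-)\big)(b^++b^-)+P-2|b^+|^p-2|b^-|^p,\qquad P\asymp b^2 .
\]
The first term is $O(b\sqrt\Delta)$, which is at most an arbitrarily small multiple of $b^2$ plus $O(\Delta)$. Of the other terms, $P$ dominates if $p>2$, and the last two dominate if $p<2$. This gives \eqref{eq:point}.

For $b\ge b_0$, the upper bound is trivial. The lower bound follows by compactness: where $\Delta=0$, we have $\Psi=2\big((1+b)^p+(1-b)^p-2-2b^p\big)$, which is nonzero and has the sign of $p-2$.
\end{proof}

\subsection{Grids}
Fix an integer $R\ge2$ and a finite set $\Sigma$, and let $Y=\{-R,\dots,R\}^\Sigma$. The \emph{grid} of radius $R$ of disjoint, possibly empty, sets $(P_\sigma)_{\sigma\in\Sigma}$ consists of the functions $\hat y=\sum_\sigma y_\sigma\one_{P_\sigma}$, $y\in Y$. Call $u:Y\to\R$ \emph{standard} if $u(y)=wy_\sigma$ for some $w\in\R$ and $\sigma\in\Sigma$. Let $\cS$ be the set of standard functions, and put
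\[
\cE(u)=|u|^{p-2}\dist(u,\cS)^2,\qquad\cE(0)=0.
\]

\begin{lemma}\label{lem:grid}
Suppose that $X$ contains $\rho$ times this grid, and let $u_t(y)=f(\rho\hat y)_t/\rho$. Then $\sum_t\cE(u_t)\lesssim\eps\sum_\sigma\|\one_{P_\sigma}\|_p^p$.
\end{lemma}

\begin{proof}
For $u$ with $u(0)=0$, let $Z(u)$ be the sum of the midpoint defects of $u$ over all three-term progressions in $Y$, plus $\sum_{\sigma\ne\sigma'}\psi(|u(e_\sigma)|,|u(e_{\sigma'})|)$. By \eqref{eq:mid} and Lemma~\ref{lem:overlap}, it is enough to prove $\cE\lesssim Z$.

A function on $Y$ whose second differences all vanish is affine. Indeed, it is affine in each variable, and the directions $e_\sigma+e_{\sigma'}$ rule out mixed terms. Hence $Z$ vanishes exactly on $\cS$.

Consider $u$ near a unit standard function $wy_\sigma$. There $Z(u)$ dominates the squares of the second differences in all directions $d$ with $d_\sigma\ne0$. Any function on which these second differences vanish is affine in $y_\sigma$. Its second difference in a direction $d$ with $d_\sigma=0$ is then the average of those in the directions $d\pm e_\sigma$, at centers with $|y_\sigma|<R$. So it vanishes at these centers and, being affine in $y_\sigma$, at all centers.

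By linear algebra, $Z(u)$ therefore dominates the squared distance from $u$ to the linear functions. It also dominates $u(e_{\sigma'})^2$ for $\sigma'\ne\sigma$. Thus $Z(u)\gtrsim\dist(u,\cS)^2$, and (H) completes the proof.
\end{proof}

\subsection{Assigning the coordinates}
Let $G=2^h$, and let $\Omega_1,\dots,\Omega_G$ partition $\Omega$ into sets of measure $1$. For a dyadic interval $I\subseteq[G]$, put $\Omega_I=\bigcup_{g\in I}\Omega_g$. Given $S\subseteq\Omega$, the \emph{tree of $S$} is the union, over dyadic intervals $I$ with halves $I_0,I_1$, of the grids of the four sets $\Omega_{I_i}\cap S$ and $\Omega_{I_i}\setminus S$. It has $O(G)$ points.

Suppose that $X$ contains this tree. For a coordinate $t$, the \emph{winning} half of $I$ is the half with the larger value of $|f(\one_{\Omega_{I_i}})_t|$, with ties going to the left. Starting from $[G]$ and following winning halves, we reach an index $g(t)$, which does not depend on $S$. Let $\cT_g=\{t:g(t)=g\}$.

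Let $v_I(t)$ be the vector of values of $f(\cdot)_t$ on the grid of the two sets $\Omega_I\cap S$ and $\Omega_I\setminus S$. For a Euclidean vector $v$, let $Mv=|v|^{p/2-1}v$. The map $M$ is a diffeomorphism away from the origin.

\begin{lemma}\label{lem:tree}
Fix a level of the dyadic tree, and let $I(t)$ be the interval at that level containing $g(t)$. Then
\[
\sum_g\sum_{t\notin\cT_g}|v_g(t)|^p\lesssim\eps h^2G,\qquad\sum_t|Mv_{I(t)}(t)-Mv_{g(t)}(t)|^2\lesssim\eps h^2G .
\]
\end{lemma}

\begin{proof}
Fix $I$ and $t$. Let $I'$ be the winning half and $I''$ the other half, and let $u$ be the function induced on the grid of the four sets. We claim that
\begin{equation}\label{eq:split}
|Mv_{I'}-Mv_I|^2+|Mv_{I''}|^2\lesssim\cE(u)+\min\{|v_{I_0}|,|v_{I_1}|\}^p .
\end{equation}
Near a unit standard function $wy_\sigma$, the half containing $P_\sigma$ wins. There $|v_I|\asymp1$, $|v_{I'}-v_I|\lesssim\dist(u,\cS)$, and $|v_{I''}|$ is the minimum on the right. So \eqref{eq:split} follows from (H).

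By Lemmas~\ref{lem:overlap} and~\ref{lem:grid}, the right side of \eqref{eq:split} sums to $O(\eps G)$ over all $t$ and all $I$ at one level. The second assertion follows from the triangle inequality in $\ell_2$, applied over at most $h$ levels.

For the first, let $\beta_j^2$ be the sum of $|Mv_I(t)|^2=|v_I(t)|^p$ over all $t$ and all $I\not\ni g(t)$ at level $j$. Then $\beta_0=0$, and \eqref{eq:split} gives $\beta_{j+1}\le\beta_j+O(\sqrt{\eps G})$.
\end{proof}

Since $\sum_t|v_g(t)|^p\gtrsim1$, most sets $\cT_g$ are nonempty when $\eps h^2$ is small. Taking $S=\Omega$ and $R=2$, we already obtain
\begin{equation}\label{eq:linear}
r_p(n,\eps)\gtrsim n\qquad(\eps\le c_p/\log^2n).
\end{equation}

\section{Proof of the lower bounds}

We may assume that $n$ is large.

\subsection{Rows and columns}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $k\le G$ be powers of two, and give each point of $\Omega=[G]\times[k]$ measure $1/k$. Let $\Omega_g$ be the $g$th row, with indicator $x_g$. Split $[G]$ into dyadic blocks $B$ of length $k$, and let $y_{B,j}$ be the indicator of $B\times\{j\}$. Let $X$ consist of the tree of $S=\Omega$, with $R=2$, and the points $\pm y_{B,j}$. Then $|X|=O(G)$. Assume that $\eps k$ and $\eps h^2$ are at most a small constant $\delta$.

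For $g\in B$, the pair $x_g,y_{B,j}$ has $V=|2^p-4|/k$. Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:cross}
\sum_t\psi\big((x_g)^*_t,(y_{B,j})^*_t\big)\asymp1/k .
\end{equation}
For two distinct rows, or two distinct columns, the corresponding sum is $O(\eps)$.

For $a,b>0$ we have $\psi(a,b)=(ab)^{p/2}e^{-\gamma|\log a-\log b|}$, where $\gamma=\min\{p/2,\,2-p/2\}$. Since $p\le4$, we have $\gamma\ge0$, so this kernel is positive semidefinite. Write $\psi(a,b)=\ip{\chi(a)}{\chi(b)}$, with $\chi(0)=0$. In a Hilbert sum indexed by the pairs $(B,t)$, define
\[
\mathbf x=\Big(\sum_{g\in B}\chi\big((x_g)_t^*\big)\Big)_{B,t},\qquad\mathbf y=\Big(\sum_{j\le k}\chi\big((y_{B,j})_t^*\big)\Big)_{B,t}.
\]
Then $\|\mathbf x\|^2,\|\mathbf y\|^2\lesssim G$, and $\ip{\mathbf x}{\mathbf y}\gtrsim G$ by \eqref{eq:cross}.

Obtain $\mathbf x'$ by keeping only the terms with $g=g(t)$. Obtain $\mathbf y'$ by keeping, for each $(B,t)$, one index $j$ maximizing $(y_{B,j})_t^*$. In $\|\mathbf x-\mathbf x'\|^2$, the diagonal terms contribute $O(\eps h^2G)$ by Lemma~\ref{lem:tree}, and the other terms contribute $O(\eps kG)$. In $\|\mathbf y-\mathbf y'\|^2$, each diagonal term is bounded by an off-diagonal term involving the maximizing index. So the total is $O(\eps kG)$.

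For small $\delta$, it follows that $\ip{\mathbf x'}{\mathbf y'}\gtrsim G$. This inner product has one term for each $t$, and each term is $O(1/k)$ by \eqref{eq:cross}. Hence $m\gtrsim Gk$. Take $G\asymp n$ and $k\asymp\min\{n,1/\eps\}$.
\end{proof}

\subsection{Sign tensors}
Now let $p>4$, and fix an integer $q\ge3$. Let $\ell$ be a large power of two, and put $K=\ell^{q-1}$. The \emph{rank} of a tensor indexed by $\tau\in[\ell]^q$ is the least number of product tensors that sum to it.

\begin{lemma}\label{lem:tensor}
There are $T\in\{\pm1\}^{[\ell]^q}$ and events $S_{j,i}$ ($j\le q$, $i\le\ell$) in a finite probability space $\Omega_0$ with the following properties.
\begin{enumerate}
\item[(i)] Every real tensor $A$ with $\ell^{-q}\sum_\tau|T_\tau-A_\tau|<1/4$ has rank at least $cK$.
\item[(ii)] The functions $\omega_\tau=1+\sum_{j=1}^q\one_{S_{j,\tau_j}}$ satisfy $\E[1/\omega_\tau]=\theta_0+\theta_1K^{-1/2}T_\tau$.
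\end{enumerate}
Here $c,\theta_0,\theta_1>0$ depend only on $q$.
\end{lemma}

\begin{proof}
Let $N=\ell^q$. By Warren's theorem \cite{Warren}, $N$ polynomials of degree at most $q$ in $k\le N$ variables take at most $(4eqN/k)^k$ sign patterns without zeros. Tensors of rank at most $cK$ are described by at most $cqN$ variables. For small $c$ they therefore have at most $2^{N/10}$ such patterns. Zero entries can be removed by a small perturbation of the factors. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ points, so some $T$ satisfies (i).

For a tensor $A$, choose $a_1,\dots,a_{q-1}\in\{\pm1\}^\ell$ at random and then choose $a_q\in\{\pm1\}^\ell$ optimally. Khintchine's inequality for multilinear forms gives
\[
\max_{a_1,\dots,a_q}\ip A{a_1\otimes\dots\otimes a_q}\gtrsim\sum_{i\le\ell}\|A_{\cdot,\dots,\cdot,i}\|_2\ge K^{-1/2}\|A\|_1 .
\]
By separation, there are random sign vectors with $\E[a_1\otimes\dots\otimes a_q]=c'K^{-1/2}T$, where $c'>0$ depends only on $q$. Multiply the $a_j$ by independent random signs conditioned to have product $1$. This preserves the identity and gives mean zero to every product over a nonempty proper subset of the $q$ vectors.

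Let $S_{j,i}=\{a_j(i)=-1\}$. The top Fourier coefficient of $\sigma\mapsto1/(1+\sum_j\sigma_j)$ on $\{0,1\}^q$ is $2^{-q}\int_0^1(1-z)^q\,dz>0$. This proves (ii).
\end{proof}

\subsection{The case $p>4$}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\eta$ be the power of two in $(K^{-1/p}/2,K^{-1/p}]$. Put $\kappa=(q+1)!$ and $R=3\kappa+\lceil p\rceil$. Let $G=2^h\ge K$, $\Omega=[G]\times\Omega_0$ and $\Omega_g=\{g\}\times\Omega_0$. We regard the $S_{j,i}$ as subsets of $\Omega$, and split $[G]$ into dyadic blocks $B$ of length $K$.

\smallskip\noindent\textbf{The point set.}
Let $X$ consist of:
\begin{enumerate}
\item[(P1)] the trees of all the sets $S_{j,i}$;
\item[(P2)] for each $B$, each $S=S_{j,i}$ and each power of two $\rho\in[\eta,1/2]$, the grid of radius $2R$ of $\Omega_B\cap S$ and $\Omega_B\setminus S$, multiplied by $\rho$;
\item[(P3)] for each $B$ and $\tau$, the grid of the $2^q$ sets into which $S_{1,\tau_1},\dots,S_{q,\tau_q}$ cut $\Omega_B$, multiplied by $\eta$;
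\item[(P4)] the points $\pm z_g$, where $z_g=\eta\one_{\Omega_B\setminus\Omega_g}$ for $g\in B$.
\end{enumerate}
Unspecified radii are $R$. Since $\ell^q/K=\ell$, we have $|X|=O(G\ell)$.

\smallskip\noindent\textbf{The test.}
Let $\lambda$ range over $1,\dots,\lceil p\rceil-1$. Expand $|\lambda-y|^p$ in powers of $y$ and invert a Vandermonde matrix. This gives constants $a_\lambda,b_\lambda$ such that, near $y=0$,
\[
\sum_\lambda a_\lambda\Gamma(\lambda,y)=y+O(|y|^p),\qquad\sum_\lambda b_\lambda\Gamma(\lambda,y)=y^2+O(|y|^p),
\]
and the remainders have derivative $O(|y|^{p-1})$. The exponents $2,p-1,p$ are distinct, so there are also $c_1,c_2,c_3$ with
\begin{equation}\label{eq:c}
\sum_\mu c_\mu\mu^2=1,\qquad\sum_\mu c_\mu\mu^{p-1}=\sum_\mu c_\mu\mu^p=0 .
\end{equation}
For $\xi=(\xi_{j,\lambda})$, with $0\le j\le q$, and $\upsilon\in\R^3$, define
\[
\Phi(\xi,\upsilon)=\sum_{\mu=1}^3c_\mu\sum_\lambda\Big(2\mu\kappa\eta\,a_\lambda\Gamma(\xi_{0,\lambda},\upsilon_\mu)-b_\lambda\sum_{j=0}^q\Gamma(\xi_{j,\lambda},\upsilon_\mu)\Big).
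\]
This function is homogeneous of degree $p$. Its second derivatives are $O((|\xi|+|\upsilon|)^{p-2})$, uniformly in $\eta$.

For $\sigma\in\{0,1\}^q$, put $\sigma_0=1$, $\omega=\sum_{j=0}^q\sigma_j$, $\xi^\sigma_{j,\lambda}=\lambda\sigma_j$ and $\upsilon^\sigma_\mu=\mu\kappa/\omega$. For small $\upsilon$, the function $\Phi(\xi^\sigma,\upsilon)$ equals $\sum_\mu c_\mu(2\mu\kappa\eta\upsilon_\mu-\omega\upsilon_\mu^2)$ up to the above remainders. This quadratic is stationary at $\eta\upsilon^\sigma$, so
\begin{equation}\label{eq:stat}
\Phi(\xi^\sigma,\eta\upsilon^\sigma)=\kappa^2\eta^2/\omega+O(\eta^p),\qquad\nabla_\upsilon\Phi(\xi^\sigma,\eta\upsilon^\sigma)=O(\eta^{p-1}).
\end{equation}

Fix $\tau$. For $g\in B$, consider the following points of $X$, all of norm $O(1)$:
\[
x_{0,\lambda}=\lambda\one_{\Omega_g},\qquad x_{j,\lambda}=\lambda\one_{\Omega_g\cap S_{j,\tau_j}},\qquad y_\mu=\mu\kappa\eta\,\one_{\Omega_B}/\omega_\tau .
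\]
Let $\xi$ and $\upsilon$ list the $t$th coordinates of their images, and write $\Phi_{g,t}=\Phi(\xi,\upsilon)$. On the original points, $\Phi$ vanishes outside $\Omega_g$. So (D) and \eqref{eq:stat} give
\begin{equation}\label{eq:signal}
\sum_t\Phi_{g,t}=\kappa^2\eta^2\,\E[1/\omega_\tau]+O(\eps+\eta^p).
\end{equation}
Let $u$ be the function $\eta^{-1}f(\cdot)_t$ on the grid (P3) for $B$ and $\tau$. By Lemma~\ref{lem:grid}, $\sum_t\cE(u)\lesssim\eps K$.

\smallskip\noindent\textbf{Coordinates outside $\cT_g$.}
Put $\bar u=\eta u$, so that $\sum_t\cE(\bar u)\lesssim\eps$. We have
\[
\Gamma(a,b)=-pJ(b)a+O(|b|^{p-2}a^2+|a|^p).
\]
By \eqref{eq:c}, the resulting term of $\Phi$ that is linear in $\xi$ vanishes when $\upsilon$ is a multiple of $(1,2,3)$. This is the case whenever $\bar u$ is standard. Hence that term is $O(|\bar u|^{p-2}\dist(\bar u,\cS)|\xi|)$, and
\[
|\Phi_{g,t}|\lesssim|\xi|^p+|\bar u|^{p-2}|\xi|^2+\cE(\bar u).
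\]
Put $d_t=|f(\eta\one_{\Omega_B})_t-f(z_g)_t|$, so that $\sum_td_t^p\lesssim\eta^p$. We have $|\bar u|\lesssim|f(z_g)_t|+d_t+\dist(\bar u,\cS)$ and $\dist(\bar u,\cS)^p\le\cE(\bar u)$. Young's inequality now gives
\[
|\Phi_{g,t}|\lesssim|\xi|^p+|f(z_g)_t|^{p-2}|\xi|^2+d_t^p+\cE(\bar u).
\]
Since $p>4$, we have $a^{p-2}b^2\le\psi(a,b)$ for all $a,b\ge0$. The support of $z_g$ is disjoint from those of the $x_{j,\lambda}$. So the second term sums to $O(\eps)$ over $t$, by Lemma~\ref{lem:overlap}. Lemma~\ref{lem:tree} controls the first term. Thus
\begin{equation}\label{eq:out}
\sum_g\sum_{t\notin\cT_g}|\Phi_{g,t}|\lesssim(\eps h^2+\eta^p)G .
\end{equation}

\smallskip\noindent\textbf{Coordinates in $\cT_g$.}
For each $t$, take $g=g(t)$ and let $B$ be its block. For $1\le j\le q$, let $v^j$ be the vector $v_g(t)$ for $S=S_{j,\tau_j}$. Let $u^j$ be the restriction of $u$ to the grid of $\Omega_B\cap S$ and $\Omega_B\setminus S$. We claim that
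\begin{equation}\label{eq:link}
\sum_t|Mu^j-Mv^j|^2\lesssim\eps h^2G .
\end{equation}
For a power of two $\rho\in[\eta,1]$, let $V_\rho$ be the function $y\mapsto\rho^{-1}f(\rho\hat y)_t$ on this two-set grid. Then $V_1=v_B(t)$ and $V_\eta=u^j$. Both $V_\rho$ and $V_{2\rho}$ are determined by the grid (P2) at scale $\rho$, and they agree when the function on that grid is standard. By (H) and Lemma~\ref{lem:grid}, the sum of $|MV_\rho-MV_{2\rho}|^2$ over all $t$ and all blocks is $O(\eps G)$. There are at most $h$ scales, so \eqref{eq:link} follows from Lemma~\ref{lem:tree} and the triangle inequality.

Set $w=f(\one_{\Omega_g})_t$. Let $\sigma_j=1$ if $|f(\one_{\Omega_g\cap S_{j,\tau_j}})_t|>|w|/2$, and let $\sigma_j=0$ otherwise. Put
\[
e=|\xi-w\xi^\sigma|+|\eta^{-1}\upsilon-w\upsilon^\sigma| .
\]
Then
\begin{equation}\label{eq:e}
(|w|+e)^{p-2}e^2\lesssim\cE(u)+\sum_j|Mu^j-Mv^j|^2 .
\end{equation}
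To see this, regard both sides as functions of $(u,v^1,\dots,v^q)$. The right side vanishes only when $u$ is standard and $v^j=u^j$ for all $j$. Near a unit vector of this kind, $w$ and all the $u^j$ are bounded away from zero, and $\sigma$ is the index of that standard function. Hence $e\lesssim\dist(u,\cS)+\sum_j|u^j-v^j|$ there, and (H) gives \eqref{eq:e}.

By \eqref{eq:stat}, homogeneity, and the bound on the second derivatives,
\begin{align*}
|\Phi_{g,t}-\Phi(\xi,\eta w\upsilon^\sigma)|&\lesssim\eta e\big(\eta^{p-1}|w|^{p-1}+(|w|+e)^{p-2}e\big)\\
&\lesssim\eta^p|w|^p+(|w|+e)^{p-2}e^2 .
\end{align*}
Define $A_g(\tau)=\sum_{t\in\cT_g}\Phi(\xi,\eta w\upsilon^\sigma)$. Since $\sum_t|w|^p\lesssim G$, the estimates \eqref{eq:signal}--\eqref{eq:e} show that, for every $\tau$,
\begin{equation}\label{eq:final}
\frac1G\sum_g\big|A_g(\tau)-\kappa^2\eta^2\,\E[1/\omega_\tau]\big|\lesssim\eps h^2+\eta^p .
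\end{equation}

\smallskip\noindent\textbf{Counting the coordinates.}
For fixed $t$, the numbers $w$ and $\xi_{0,\lambda}$ do not depend on $\tau$, while $\sigma_j$ and $\xi_{j,\lambda}$ depend only on $\tau_j$. Split according to the value of $\sigma$ and the index $j$ in the definition of $\Phi$. This shows that the tensor $A_g$ has rank at most $2^q(q+1)|\cT_g|$.

Average \eqref{eq:final} over $\tau$ and use Markov's inequality. We obtain $g$ such that $|\cT_g|\le3m/G$ and the mean error of $A_g$ is $O(\eps h^2+\eta^p)$. By Lemma~\ref{lem:tensor}(ii), subtracting a constant from $A_g$ and rescaling gives a tensor of rank $O(m/G)+1$ whose mean distance from $T$ is
\[
O\big((\eps h^2+K^{-1})K^{1/2+2/p}\big).
\]
Here $1/2+2/p=1/\alpha<1$. Suppose that $K$ is large and $\eps h^2K^{1/\alpha}$ is small. Then the mean distance is less than $1/4$, and Lemma~\ref{lem:tensor}(i) gives $m\gtrsim GK$.

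Finally, put $\Lambda=\min\{n,(\eps\log^2n)^{-\alpha}\}$. If $\Lambda$ is below a large constant depending on $p$ and $q$, the result follows from \eqref{eq:linear}. Otherwise, let $\ell$ be the largest power of two with $\ell^q\le c\Lambda$, for a small constant $c$, and take $G\asymp n/\ell$ with $|X|\le n$. Then $G\ge K$, and the conditions above hold. We conclude that
\[
m\gtrsim n\ell^{q-2}\gtrsim n\Lambda^{1-2/q}.
\]
Choosing $q\ge2/\gamma$ completes the proof.
\end{proof}

\end{document}
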